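# A Short Proof of Memory Optimality for SDF Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Synchronous Data Flow (SDF) program is a network of actors that communicate through FIFO buffers. Suppose that its balance equations are solvable and that the initial tokens may be chosen freely. Jones, Mestre and Scholz showed that a priority-queue schedule then minimizes both the largest buffer size and the sum of the buffer sizes. For $n$ actors, the schedule is generated online with $\Theta(n)$ stored numbers and $O(\log n)$ operations per firing.

We give a simpler, self-contained proof. It rests on one observation: the producer of a channel is ahead of its consumer in the queue exactly when the consumer lacks the tokens to fire. The matching lower bound is a count of residues. We also supply a full proof of the NP-hardness result that the same authors state for dynamically shared memory.

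**Keywords:** Synchronous Data Flow (SDF) · Scheduling · Buffer minimization · Stride scheduling

## 1 Introduction

In the SDF model of stream programming [6], each firing of an actor moves a fixed number of tokens on each adjacent channel. A compiler can therefore fix a periodic firing order in advance and allocate the buffers accordingly. The memory required depends on the order chosen.

Consider a channel whose producer writes $a$ tokens per firing and whose consumer reads $b$. It is classical that its buffer needs room for $a+b-\gcd(a,b)$ tokens [1]. Jones, Mestre and Scholz [3] proved that, if the initial tokens are ours to choose, a single online schedule attains this bound on all channels at once.

Their proof has two parts. The lower bound is an induction that follows Euclid's algorithm and fuses firings of the two actors at each step. The upper bound counts the producer's firings before each firing of the consumer. It then estimates the resulting floor expressions using Bézout's lemma, and a second case requires the analogous calculation with ceilings.

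**Contributions:** We prove the same theorem, for the same algorithm, without transforming schedules and without computing where any firing occurs. Both bounds come from asking how full the channel is when its producer fires. In every admissible schedule, the producer sometimes finds at least $b-\gcd(a,b)$ tokens there. In the priority-queue schedule, it never finds more. Each statement takes a few lines. We also prove the hardness result of [3], for which that paper only names the source problem of a reduction.

## 2 Motivating Example

Take three actors $A,B,C$ and the channels $(A,B)$, $(B,C)$, $(C,A)$, with production and consumption rates $(2,3)$, $(2,4)$, $(3,1)$, respectively. Firing the actors $3$, $2$ and $1$ times restores every buffer. Give each actor a *key*, namely the fraction of these firings it has completed. Always fire the actor with the least key, breaking ties alphabetically. Starting with $2$, $2$ and $1$ tokens, we obtain the following run.

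| Step | Keys of $A,B,C$ | $(A,B)$ | $(B,C)$ | $(C,A)$ | Next |
|---|---|---|---|---|---|
| 0 | 0, 0, 0 | 2 | 2 | 1 | $A$ |
| 1 | 1/3, 0, 0 | 4 | 2 | 0 | $B$ |
| 2 | 1/3, 1/2, 0 | 1 | 4 | 0 | $C$ |
| 3 | 1/3, 1/2, 1 | 1 | 0 | 3 | $A$ |
| 4 | 2/3, 1/2, 1 | 3 | 0 | 2 | $B$ |
| 5 | 2/3, 1, 1 | 0 | 2 | 2 | $A$ |
| 6 | 1, 1, 1 | 2 | 2 | 1 | |

The channel $(A,B)$ always holds $2+6(\mathrm{key}(A)-\mathrm{key}(B))$ tokens. Thus $A$ has priority over $B$ exactly when the channel holds fewer than the three tokens that $B$ needs. By comparing keys, the scheduler is in effect testing the buffer. We show below that this happens on every channel.

## 3 Problem Statement

An instance is a directed graph $(V,E)$ of $n$ *actors* and their *channels*, with positive integer rates $p$ and $c$. A firing of $u$ adds $p(u,v)$ tokens to each channel $(u,v)$, and a firing of $v$ removes $c(u,v)$ tokens from it. As in [3], we assume that the *balance equations*

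$$p(u,v)\,r(u)=c(u,v)\,r(v)\qquad\text{for all }(u,v)\in E \tag{1}$$

have a positive integer solution $r$, and we put $L=\sum_{w\in V}r(w)$. A self-loop has equal rates, so its content never changes. We give it the fewest tokens that allow its actor to fire and disregard it from now on.

A *schedule* $s$ is a finite sequence of firings that includes every actor. Given an initial fill-state $t:E\to\mathbb Z_{\ge0}$, let $f^i_s(e)$ be the *fill* of channel $e$, its number of tokens, after $i$ firings. The pair $(s,t)$ is *admissible* if no fill is ever negative and the final fill-state is again $t$. The three problems of [3] are to minimize, over all admissible pairs,

$$\textbf{(P1)}\ \max_{e}\max_i f_s^i(e),\qquad \textbf{(P2)}\ \sum_{e}\max_i f_s^i(e),\qquad \textbf{(P3)}\ \max_i\sum_{e} f_s^i(e).$$

The freedom to choose $t$ is called *flexible initialization*.

When a channel $(u,v)$ is fixed, we write $a=p(u,v)$, $b=c(u,v)$ and $g=\gcd(a,b)$, and we write $t$ for its initial fill. Once each actor $w$ has fired $x(w)$ times, the fill is

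$$f=t+a\,x(u)-b\,x(v). \tag{2}$$

## 4 Scheduling to Minimize Memory Usage

Fix any numbering $\pi$ of the actors. Let $\mathrm{key}(w)=x(w)/r(w)$. We say that $u$ is *ahead of* $v$ if it has the smaller key, or if the keys are equal and $\pi(u)<\pi(v)$. The algorithm of [3] is as follows.

**Algorithm 1.** CANONICAL

1. On each channel $(u,v)$, place $t=b-g$ tokens if $\pi(u)<\pi(v)$, and $t=b$ tokens otherwise.
2. Set $x(w)=0$ for every actor $w$.
3. Repeat forever: fire the actor $w$ that is ahead of all others, and increment $x(w)$.

Let $s_\pi$ consist of the first $L$ firings, and let $t_\pi$ be the initial fill-state. We begin with the lower bound.

**Lemma 1.** *In every admissible pair, the fill of each channel $(u,v)$ is at some point at least $a+b-g$.*

*Proof.* Repeat the schedule indefinitely, which creates no new fill values, and consider the fills just before the first $b/g$ firings of $u$. By (2), modulo $b$ they are $t+ka$ for $0\le k<b/g$. They are therefore distinct, because $b\mid ja$ only if $(b/g)\mid j$. They are also nonnegative and congruent modulo $g$, so the largest is at least $(b/g-1)g=b-g$. The firing of $u$ then adds $a$ tokens. ∎

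The algorithm meets this bound on every channel.

**Lemma 2.** *The pair $(s_\pi,t_\pi)$ is admissible, and the fill of each channel $(u,v)$ never exceeds $a+b-g$.*

*Proof.* By (1) and (2),

$$f-t=a\,r(u)\,\bigl(\mathrm{key}(u)-\mathrm{key}(v)\bigr).$$

So if $\pi(u)<\pi(v)$, then $u$ is ahead of $v$ exactly when $f\le t=b-g$. Otherwise, $u$ is ahead of $v$ exactly when $f<t=b$. Since $f$ is a multiple of $g$, both conditions say the same thing:

$$u\text{ is ahead of }v\iff f<b\iff f\le b-g. \tag{3}$$

Hence $v$ fires only when $f\ge b$, and $u$ fires only when $f\le b-g$. The fill starts in $[0,a+b-g]$, and so it stays there.

No actor with key $1$ is chosen while another has a smaller key. After $L$ firings, therefore, $x=r$. All keys then equal $1$, and $f=t$. ∎

**Theorem 1** (Jones, Mestre and Scholz [3])**.** *Suppose that (1) has a positive solution and that initialization is flexible. Then $(s_\pi,t_\pi)$ minimizes the peak fill of every channel simultaneously, and so is optimal for **(P1)** and **(P2)**. After polynomial-time preprocessing, the schedule is generated online in $\Theta(n)$ space and $O(\log n)$ time per firing.*

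As in [3], the online bounds count stored numbers and arithmetic operations. The period may be exponentially long in the input size, so its output is necessarily charged per firing.

*Proof.* Optimality is Lemmas 1 and 2. Computing $t_\pi$ takes one gcd per channel. If $r$ is not supplied, propagate the ratios in (1) along a spanning forest and clear denominators. This takes polynomial time and gives numbers of polynomial bit length.

Keep the actors in a binary heap ordered by $(\mathrm{key},\pi)$. Each firing costs one deletion and one insertion, and no channel is consulted. After $L$ firings all keys are equal again, so the schedule repeats. To keep the counters bounded, move an actor that reaches key $1$ to a second heap with its counter reset, and swap the heaps when the first is empty. This changes no choice, since that actor would not be chosen again in the current period. ∎

The third objective behaves differently. The following result is stated in [3]. Our reduction adapts the balancing construction of Perrot and Pham [9].

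**Theorem 2.** *Problem **(P3)** with flexible initialization is NP-hard.*

*Proof.* For a loopless digraph $H$, let $\mathrm{fas}(H)$ be the least number of backward arcs in a linear order of its vertices. Computing this number is the NP-hard Minimum Feedback Arc Set problem [4].

Turn each arc of $H$ into a channel with both rates $1$, and add an actor $z$. For each vertex $w$ of $H$, let $\delta(w)$ be its out-degree minus its in-degree. If $\delta(w)>0$, add the channel $(z,w)$, and if $\delta(w)<0$, add $(w,z)$. In either case both rates are $|\delta(w)|$. Let $D$ be the total rate into $z$.

The vector $r\equiv1$ solves (1). Every actor produces as many tokens as it consumes, including $z$, because $\sum_w\delta(w)=0$. The total number of tokens is thus constant, and the objective equals $\sum_e t(e)$. We claim that its minimum is $D+\mathrm{fas}(H)$.

To attain this value, fire $z$ and then the vertices of $H$ in an optimal order. Start with $c(e)$ tokens on each backward channel $e$ and none elsewhere. This pair is admissible and uses $D+\mathrm{fas}(H)$ tokens.

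Conversely, take any admissible pair. Rotate the schedule so that it begins with $z$, using the fill-state at that moment as $t$. This preserves admissibility and the token total. Order the actors by their first firings. On each backward channel $e$ the consumer fires before the producer has fired, so $t(e)\ge c(e)$. The channels into $z$ contribute at least $D$, and the arcs of $H$ contribute at least $\mathrm{fas}(H)$. ∎

## 5 Related Work

Algorithm 1, its initial fill-state and both theorems come from [3], which also reports experiments. The single-channel bound appears in the book of Bhattacharyya, Murthy and Lee [1]. Counting residues is a standard device, and we claim no novelty for it. Our contribution is the shorter analysis, in particular the use of (3) in place of firing counts.

Before [3], Marchetti and Munier-Kordon [7] gave a polynomial algorithm that finds a live marking with minimum place capacities in a weighted event graph, the Petri-net counterpart of an SDF graph. They encode the capacities in an auxiliary graph and analyze its liveness. Measuring all fills on the common scale of keys is akin to their normalization [8]. The proof above needs no auxiliary graph or liveness criterion.

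For two actors with coprime rates, a buffer of capacity $a+b-1$ lets exactly one of them fire at any moment. This is familiar from work on weighted circuits; see Devillers, Erofeev and Hujsa [2]. Equivalence (3) shows that these forced choices, over all channels, agree with one linear order of the actors. The least-key rule itself is the stride scheduling of Waldspurger and Weihl [10], who observed that it keeps every pair of clients close to their prescribed ratio.

Theorem 2 is close to known hardness results for chip-firing on Eulerian digraphs [5, 9]. Those arguments also extract a feedback arc set from the order in which vertices fire.

## 6 Conclusion

With flexible initialization, the fill of a channel under the canonical schedule is an affine function of the difference of two keys. The initial tokens are chosen so that the two actors exchange places in the queue exactly when the consumer becomes able to read. This one fact excludes both underflow and overflow, and a count of residues shows that no smaller buffer suffices.

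## References

1. Bhattacharyya, S.S., Murthy, P.K., Lee, E.A.: Software Synthesis from Dataflow Graphs. Kluwer (1996)
2. Devillers, R., Erofeev, E., Hujsa, T.: Synthesis of weighted marked graphs from constrained labelled transition systems: a geometric approach. arXiv:1911.00474 (2019)
3. Jones, M., Mestre, J., Scholz, B.: Towards memory-optimal schedules for SDF. In: Euro-Par 2017 Workshops. LNCS, vol. 10659, pp. 94–105. Springer (2018)
4. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, pp. 85–103. Plenum (1972)
5. Kiss, V., Tóthmérész, L.: Chip-firing games on Eulerian digraphs and NP-hardness of computing the rank of a divisor on a graph. arXiv:1407.6958 (2014)
6. Lee, E.A., Messerschmitt, D.G.: Synchronous data flow. Proc. IEEE **75**(9), 1235–1245 (1987)
7. Marchetti, O., Munier-Kordon, A.: Minimizing places storage capacities of a weighted event graph. LIP6 research report, hal-02545681 (2005)
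8. Marchetti, O., Munier-Kordon, A.: A sufficient condition for the liveness of weighted event graphs. LIP6 research report, hal-02545677 (2005)
9. Perrot, K., Pham, T.V.: Feedback arc set problem and NP-hardness of minimum recurrent configuration problem of chip-firing game on directed graphs. arXiv:1303.3708 (2013)
10. Waldspurger, C.A., Weihl, W.E.: Stride scheduling: deterministic proportional-share resource management. Technical Memorandum MIT/LCS/TM-528 (1995)
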